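\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Assu}{Assumption}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{Distribution-Free Multi-Scale CUSUM Tests on the Sphere\\ and Their Exact Detection Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a harmonic domain test for structural breaks in a time dependent spherical random field whose level is guaranteed by isotropy and stationarity alone. The guarantee holds for every sample size and every multipole window, with no Gaussianity, mixing or cumulant condition. The test is consistent against trends and breaks in a prescribed space of patterns, for instance all zonal or all equatorially symmetric patterns with zero global mean. When the noise happens to be Gaussian, with short or long memory, it attains the minimax detection boundary for an abrupt change, with the same constant as if the law of the noise were known. We also show that some restriction on the pattern or on the date of the break is necessary for any finite-sample guarantee, even under summable cumulants.
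\end{abstract}

\tableofcontents

\section{Introduction}

Sequences of global maps, such as yearly temperature anomalies, are commonly modelled as random fields on the sphere which evolve in time. A basic question about them is whether the mean has moved, not only in its global average but also at finer angular scales. The scales are separated by the expansion in real spherical harmonics (see \cite{MP}),
\[
T(x,t)=\sum_{\ell=0}^\infty\sum_{m=-\ell}^{\ell}\beta_{\ell m}(t)Y_{\ell m}(x),\qquad x\in\mathbb S^2,\quad t=1,\dots,N.
\]
Caponera, Marinucci and Vidotto \cite{CMV} add up the coefficients in a fixed window of multipoles $\ell$ and form the CUSUM process of the sum. Their main theorem states that, for an isotropic stationary field with summable cumulants of all orders and positive long-run variances, this process converges after studentization to a Brownian bridge. They also prove consistency, and they report evidence of change in temperature data, where the zonal coefficients $\beta_{\ell0}(t)$, $\ell=2,4,6,8$, appear to drift.

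A simple example shows what such a limit theorem leaves open. Take a fixed pattern on the sphere, rotate it at random, and let its sign flip every $N-1$ steps, starting from a random phase. The resulting field is isotropic and stationary, and an arbitrarily small perturbation makes its cumulants summable. Yet every sample of length $N$ displays a break. One may therefore ask whether a single record can give evidence of change at all, without quantitative assumptions on the dependence.

The example also suggests the answer. Its break has a uniformly distributed orientation and date, so it is unlikely to be aligned with the polar axis, or to fall near an end of the sample. We use these two facts to build a test whose level is at most the nominal one for \emph{every} isotropic stationary field, every $N$ and every window (Theorem \ref{thm:null}). Thus the cumulant condition, the positivity condition, the fixed window, the bandwidth and the passage to the limit are all removed from the level guarantee of \cite{CMV}. We then show that the test is consistent under non-Gaussian noise (Theorem \ref{thm:trend}), and that under Gaussian noise it reaches the exact minimax boundary for an abrupt change, for all window sizes and all Hurst indices (Theorem \ref{thm:sharp}). For breaks in the interior of the sample these results require the pattern to lie in a prescribed search space. Theorem \ref{thm:imp} shows that a restriction of this kind cannot be avoided.

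Other recent work on changes in spherical data addresses different problems: changes in autoregressive dynamics \cite{SPHAR}, break dates which vary in space \cite{SL}, and change regions \cite{SCW}. For high-dimensional and functional time series, rotation invariant CUSUM tests are calibrated asymptotically under weak dependence, see for instance \cite{KRW,LZHC,WZLF}. Two lines of work are closer to ours. P\"otscher and Preinerstorfer \cite{PP} control the size of regression tests over all stationary autocorrelation structures, for Gaussian and related errors. Exact detection constants were found, for independent Gaussian noise of known variance, by Verzelen, Fromont, Lerasle and Reynaud-Bouret \cite{VFLR} in dimension $D=1$, and by Liu, Gao and Samworth \cite[Theorem 5]{LGS} when $D/\log\log N\to\infty$. Under temporal dependence, \cite[Section 4]{LGS} gives rates in terms of a bound on the sum of the covariances. Theorem \ref{thm:sharp} contains both constants, extends them to every $D$ and to long memory, and attains them with a test whose validity needs no knowledge of the noise.

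Several of our tools are classical. Calibration by a group of symmetries is treated in \cite{Hoe,Dob}, and random rotations of the sphere are used in neuroimaging \cite{AB}. Andrews \cite{And} compares the end of a sample with shifted copies, with an asymptotic justification; see also \cite{LDBH} for time shifts in coincidence detection. Our finite-sample bound for shifts is the elementary part of Kac's recurrence argument \cite{Kac}, and the geometric grid of break dates follows \cite{LGS,VFLR}. The main new technical tool is Lemma \ref{lem:ratio}, a moment inequality for studentized contrasts which is uniform over all stationary Gaussian covariances.

\section{Model}

We observe $T(x,t)=\mu(x,t)+Z(x,t)$ for $t=1,\dots,N$, where $N\ge4$ and $\mu(\cdot,t)\in L^2(\mathbb S^2)$ is deterministic. Put $d_\ell=2\ell+1$, and let $\beta_\ell(t),\mu_\ell(t),a_\ell(t)\in\R^{d_\ell}$ be the vectors of harmonic coefficients of $T,\mu,Z$ at multipole $\ell$. The window $I=\{\underline\ell,\dots,\overline\ell\}$ may depend on $N$ in any way. The level $\gamma\in(0,1)$ is fixed, $[\cdot]$ is the floor function, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

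\subsection{The null hypothesis}

Throughout, $Z$ is centered with finite variance, and $Z(g\,\cdot,\tau+\cdot)$ has the same law as $Z$ for all $g\in SO(3)$ and $\tau\in\Z$.

\begin{Assu}[Null hypothesis $H_0$]\label{as:null}
The mean $\mu(x,t)$ does not depend on $t$.
\end{Assu}

This is Assumption 1 of \cite{CMV}. A rotation $g$ acts on each $\R^{d_\ell}$ by an orthogonal matrix, again denoted by $g$. If $\nu$ is the Haar probability on $SO(3)$, Schur's relations give
\begin{equation}\label{eq:schur}
\int\langle gu,v\rangle^2\,d\nu(g)=\frac{\|u\|^2\|v\|^2}{d_\ell},\qquad u,v\in\R^{d_\ell},
\end{equation}
and the functions $\langle gu,v\rangle$ belonging to different multipoles are orthogonal in $L^2(\nu)$. The processes $a_{\ell m}$ are uncorrelated, with autocovariances depending only on $\ell$; they are independent if $Z$ is Gaussian. See \cite{MP} for these facts.

For comparison, we call \emph{condition} (C) the remaining hypotheses of \cite{CMV}: the window is fixed, the joint cumulants of every order of the $a_{\ell m}$, $\ell\in I$, are absolutely summable over the time lags, and the long-run variances $\sigma_\ell^2$ of the $a_{\ell m}$ are positive. Let $U_\ell$ be the $d_\ell\times N$ matrix with columns
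\[
U_\ell(t)=\sum_{u=1}^t\beta_\ell(u)-\frac tN\sum_{u=1}^N\beta_\ell(u).
\]
With $\one=(1,\dots,1)$, the statistic of \cite{CMV} is
\[
A_N(s)=\frac1{\widehat\sigma\sqrt N}\sum_{\ell\in I}\langle\one,U_\ell([Ns])\rangle ,
\]
where $\widehat\sigma^2$ is a Bartlett estimator of $\sigma^2=\sum_{\ell\in I}d_\ell\sigma_\ell^2$. Under $H_0$ and (C), $\widehat\sigma\to\sigma$ in probability and $A_N$ converges weakly to a Brownian bridge $W$ \cite[Lemma 1 and Theorem 1]{CMV}. The \emph{asymptotic test} rejects when $\sup|A_N|$ exceeds the $(1-\gamma)$-quantile of $\sup|W|$.

\subsection{Search spaces and thinness}

A \emph{search space} is a sequence of subspaces $V_\ell\subset\R^{d_\ell}$, $\ell\ge0$, chosen in advance; it describes the patterns of change which are sought. Let $\Pi_\ell$ be the orthogonal projection on $V_\ell$, and put
\[
\Pi_\ell^\perp=\Id-\Pi_\ell,\qquad r_\ell=\dim V_\ell,\qquad D=\sum_{\ell\in I}r_\ell .
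\]
We assume $D\ge1$. The choice $V_\ell=\R^{d_\ell}$ is allowed, but some results require that a random rotation move a pattern out of the search space.

\begin{Def}[Thin search spaces]
Let
\[
\theta_\ell(\eps)=\sup_{u\in V_\ell,\ \|u\|=1}\nu\{g:\|\Pi_\ell^\perp gu\|^2\le\eps\},
\]
with $\theta_\ell=0$ if $V_\ell=\{0\}$. The search space is \emph{thin} if $\theta(\eps):=\sup_\ell\theta_\ell(\eps)\to0$ as $\eps\to0$.
\end{Def}

\begin{Lem}\label{lem:thin}
If $V_\ell\ne\R^{d_\ell}$, then $\theta_\ell(\eps)\to0$ as $\eps\to0$. If $V_\ell\ne\R^{d_\ell}$ for all $\ell$, the search space is thin in each of the following cases:
\begin{itemize}
\item[(a)] $r_\ell=o(\ell)$ as $\ell\to\infty$;
\item[(b)] all its patterns are symmetric about the equator.
\end{itemize}
\end{Lem}

The proof is in Appendix \ref{app:trend}. Once the global mean is excluded by taking $V_0=\{0\}$, case (a) covers the zonal patterns, the patterns with bounded wavenumber $|m|$, and the directions $\sum_mY_{\ell m}$ on which $A_N$ is built. Case (b) allows $r_\ell=\ell+1$, more than half of the coefficients.

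\subsection{The test statistics}

The test combines two rules. The first compares the sample with its rotations.

\begin{Def}[The rotation rule]
Let $h=[N/4]$ and
\[
\widehat v_\ell=\frac1{d_\ell}\Big\|\sum_{t=N-2h+1}^{N-h}\beta_\ell(t)-\sum_{t=N-h+1}^{N}\beta_\ell(t)\Big\|^2,
\]
replaced by $1$ if it vanishes. For $J\subset I$ put
\[
R_J(g)=\sum_{\ell\in J}\frac{\|\Pi_\ell\,gU_\ell\|^2}{\widehat v_\ell},\qquad P_J=\nu\{g:R_J(g)\ge R_J(\Id)\}.
\]
The rule rejects if $P_I\le\gamma/8$, or if $P_{\{\ell\}}\le\gamma/\big(8(\ell-\underline\ell+1)(\ell-\underline\ell+2)\big)$ for some $\ell\in I$.
\end{Def}

The second rule compares the beginning of the sample with its shifts. For $y>0$, let $\rho(D,y)$ be the positive solution $\rho$ of
\begin{equation}\label{eq:rho}
\rho-D\log(1+\rho/D)=2y .
\end{equation}
The function $\rho(D,\cdot)$ is increasing and concave, and vanishes at $0$. The inequalities $u-u^2/2\le\log(1+u)$ and $\log(1+u+u^2/2)\le u$ give
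\begin{equation}\label{eq:rhob}
\max\{2\sqrt{Dy},\,2y\}\le\rho(D,y)\le2\sqrt{Dy}+2y .
\end{equation}
Fix an enumeration $\psi^{(1)},\psi^{(2)},\dots$ of the nonzero integer vectors, of any finite length, whose entries sum to zero. Put $\pi_j=1/\log_2(j+1)-1/\log_2(j+2)$, so that $\sum_{j\ge1}\pi_j=1$ and $1/\pi_j\asymp j\log^2(j+1)$.

\begin{Def}[The shift rule]\label{def:shift}
For $i,j\ge1$, write $\psi^{(i)}=(\psi_1,\dots,\psi_p)$ and set
\[
h=\Big[\frac N{2^{j+1}}\Big],\quad n=\Big[\frac{2^j}p\Big],\quad K=\Big\lceil\frac4{\gamma\pi_i\pi_j}\Big\rceil,\quad b=\Big[\frac N{2K}\Big],\quad y=\log K+(\log K)^{3/4}.
\]
The pair $(i,j)$ is \emph{admissible} if $h\ge1$, $n\ge2$ and $b\ge1$. For such a pair and a starting time $\tau$, define
\[
\xi_\ell(\tau)=\sum_{t=1}^{ph}\psi_{\lceil t/h\rceil}\,\beta_\ell(\tau+t),\qquad
\widehat s_\ell^{\,2}(\tau)=\frac1{nd_\ell}\sum_{u=0}^{n-1}\|\xi_\ell(\tau+uph)\|^2,
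\]
and, with $0/0=0$,
\[
G(\tau)=\sum_{\ell\in I}\frac{\|\Pi_\ell\xi_\ell(\tau)\|^2}{\widehat s_\ell^{\,2}(\tau)}-D,\qquad
M(\tau)=\max_{\ell\in I}\frac{\|\xi_\ell(\tau)\|^2}{d_\ell\,\widehat s_\ell^{\,2}(\tau)} .
\]
There is an \emph{alarm at $\tau$} if $G(\tau)\ge\rho(D,y)$ or $M(\tau)\ge8y$. The rule rejects if some admissible pair has an alarm at $0$ and no alarm at $b,2b,\dots,(K-1)b$.
\end{Def}

There are finitely many admissible pairs, and only observed times are used, since $(K-1)b+nph\le N$.

\begin{Def}[The test]
The test $\Phi_N$ rejects $H_0$ if one of the two rules rejects, on the sample or on the time-reversed sample.
\end{Def}

\subsection{The alternative hypotheses}

The first alternative is that of \cite{CMV}, imposed at a single multipole. Nothing is required of the mean at the other multipoles.

\begin{Assu}[Time-varying mean]\label{as:trend}
For some fixed $\ell$, which belongs to $I$ for all large $N$,
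\[
\mu_\ell(t)=\mu_{\ell;0}+N^{\alpha}\varphi(t/N),\qquad\alpha>-1,
\]
where $\varphi:[0,1]\to V_\ell$ is bounded, piecewise continuous and not almost everywhere constant.
\end{Assu}

In the second alternative the date, the size and the shape of the break may all depend on $N$.

\begin{Assu}[Abrupt change]\label{as:jump}
For some $k\in\{1,\dots,N-1\}$ and all $\ell\in I$,
\[
\mu_\ell(t)=\mu_{\ell;0}+\delta_\ell\one_{\{t>k\}},\qquad\delta_\ell\in V_\ell .
\]
\end{Assu}

Optimality will be assessed for the following noise. This assumption plays no role in the level of the test.

\begin{Assu}[Gaussian benchmark]\label{as:gauss}
The field $Z$ is Gaussian, and there are $H\in(0,1)$ and $\sigma_\ell>0$ such that
\[
\Var\Big(\sum_{t=1}^na_{\ell m}(t)\Big)=\sigma_\ell^2\,n^{2H}(1+o(1)),\qquad n\to\infty,
\]
uniformly over the multipoles which occur in the windows.
\end{Assu}

Under Assumptions \ref{as:jump} and \ref{as:gauss}, put $\kappa=\min(k,N-k)$ and define the \emph{energy} of the break by
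\[
\Lambda=c_H\,\kappa^{2-2H}\sum_{\ell\in I}\frac{\|\delta_\ell\|^2}{\sigma_\ell^2},\qquad
c_H=\frac1{(2-2H)\,\Gamma(\frac32-H)^2\,\Gamma(2H+1)\sin\pi H}.
\]
A Gaussian field satisfying (C) has $H=1/2$, and $c_{1/2}=1$.

\section{Main Results}

We begin with the null hypothesis. The rotation calibration applies also to the statistic $A_N$ itself; the factor $\widehat\sigma$ cancels, and the $p$-value is
\[
P^A=\nu\Big\{g:\max_t\Big|\sum_{\ell\in I}\langle\one,gU_\ell(t)\rangle\Big|\ge\max_t\Big|\sum_{\ell\in I}\langle\one,U_\ell(t)\rangle\Big|\Big\}.
\]

\begin{theorem}\label{thm:null}
Assume $H_0$.
\begin{itemize}
\item[(I)] For every $N\ge4$, every window and every search space,
\[
\Prob(\Phi_N\text{ rejects})\le\gamma\qquad\text{and}\qquad\Prob(P^A\le\gamma)\le\gamma .
\]
\item[(II)] If (C) also holds, the probability that the test $\{P^A\le\gamma\}$ and the asymptotic test disagree has upper limit at most $3\varsigma^{1/3}$ as $N\to\infty$, where
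\[
\varsigma=\sigma^{-4}\sum_{\ell\in I}d_\ell\sigma_\ell^4\le\frac1{2\underline\ell+1}.
\]
\end{itemize}
\end{theorem}

At high multipoles, then, the test of \cite{CMV} can be made valid in finite samples while rarely changing its decision under (C). The reason for preferring $\Phi_N$ is its power, which is the subject of the next two results.

\begin{theorem}\label{thm:trend}
Let Assumption \ref{as:trend} hold with $V_\ell\neq\R^{d_\ell}$, and suppose that
\begin{equation}\label{eq:noise}
\Var\Big(\sum_{t=1}^na_{\ell m}(t)\Big)=o(n^{2+2\alpha}).
\end{equation}
Then $\Prob(\Phi_N\text{ rejects})\to1$.
\end{theorem}

Condition \eqref{eq:noise} holds for every $Z$ if $\alpha>0$, for every $Z$ which is ergodic in time if $\alpha=0$, and under (C) if $\alpha>-1/2$.

\begin{theorem}\label{thm:sharp}
Fix $\eps\in(0,1)$ and any sequence of windows.
\begin{itemize}
\item[(I)] Let Assumptions \ref{as:jump} and \ref{as:gauss} hold with $\kappa\to\infty$. Suppose that the search space is thin, or that $\kappa/N\to0$. If
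\[
\Lambda\ge(1+\eps)\,\rho(D,y_N)\quad\text{for some }y_N\to\infty\text{ with }y_N\ge\log\log(N/\kappa),
\]
then $\Prob(\Phi_N\text{ rejects})\to1$. If $Z$ is independent over time, the condition $\kappa\to\infty$ can be dropped.
\item[(II)] Let the search space be arbitrary, and let the $a_{\ell m}/\sigma_\ell$ be independent standard fractional Gaussian noises of index $H$. Consider any sequence of tests which reject with probability at most $\gamma$ when $T=Z$. Then there are abrupt changes as in Assumption \ref{as:jump}, with $N^{1/4}\le k\le N^{1/2}$ and
\[
\Lambda\ge(1-\eps)\,\rho(D,\log\log N),
\]
against which the power is at most $\gamma+o(1)$.
\end{itemize}
\end{theorem}

\begin{Rem}
With $y_N=\log\log N$, the two parts identify $\rho(D,\log\log N)$ as the exact detection boundary. By \eqref{eq:rhob} it is equivalent to $2\log\log N$ if $D=o(\log\log N)$, and to $2\sqrt{D\log\log N}$ if $D/\log\log N\to\infty$. For white noise these are the constants of \cite{VFLR} and \cite{LGS}. The tests in (II) may use $H$ and the $\sigma_\ell$, and need to be valid for only one null law. The test $\Phi_N$ uses none of these parameters and is valid for all null laws.
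\end{Rem}

The last result explains the restrictions on the pattern and on the date.

\begin{theorem}\label{thm:imp}
Fix $N$ and the window, and consider a test which rejects with probability at most $\gamma$ whenever $H_0$ and (C) hold. Let $Z$ satisfy (C), and let $\delta\in L^2(\mathbb S^2)$. Then the power against
\begin{equation}\label{eq:randomjump}
\mu(x,t)=\pm\,\delta(gx)\big(\one_{\{t>k\}}-\tfrac12\big),
\end{equation}
averaged uniformly over the sign, $g\in SO(3)$ and $k\in\{1,\dots,N-1\}$, is at most $\gamma$.
\end{theorem}

The four theorems are proved in Appendices \ref{app:null} to \ref{app:imp}.

\begin{Rem}
For a fixed window we obtain a dichotomy. If $V_\ell\ne\R^{d_\ell}$ for all $\ell\in I$, take $V_\ell=\{0\}$ outside $I$; the search space is then thin, and finite-sample validity leaves the detection boundary unchanged. If $V_\ell=\R^{d_\ell}$ for some $\ell\in I$, take $\delta$ in that multipole; every valid test then has minimax power at most $\gamma$, however large the break.
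\end{Rem}

\begin{Rem}
The asymptotic test is consistent against some alternatives which Theorem \ref{thm:trend} does not cover. Indeed, by \cite[Theorem 2]{CMV} it detects \eqref{eq:randomjump} for almost every orientation and relative date, if $\delta\neq0$ lies in one multipole of the window. By Theorem \ref{thm:imp}, its largest rejection probability under $H_0$ and (C) must then tend to one. If a pointwise asymptotic guarantee under (C) is enough, one can follow \cite{FLY} and let $\Phi_N$ reject also when $\max_{\ell\in I,\,t}\|U_\ell(t)\|\ge\sqrt N\log N$. This event has vanishing null probability, and it detects every alternative of \cite{CMV} with exponent larger than $-1/2$.
\end{Rem}

\subsection{Three scenarios}

We specialize the results to the zonal search space and the window $\{1,\dots,L\}$, so that $D=L$. The statements on power are asymptotic. The constants in the two rules have not been tuned, and we make no claim about power in short records.

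\paragraph{Deterministic trend.} Suppose that, for some $\ell\in I$, $\mu_{\ell0}(t)=ct^\alpha$ with $c\ne0$ and $\alpha>0$, while the other $\mu_{\ell m}$ at that multipole are constant. Theorem \ref{thm:trend} gives consistency for every $Z$, even a non-ergodic one. Unlike in \cite{CMV}, the trend coefficients may sum to zero across multipoles.

\paragraph{Abrupt change.} Let $k=[\eta N]$ with $\eta\in(0,1)$, and let Assumption \ref{as:gauss} hold. Since $y_N$ may diverge arbitrarily slowly, the power tends to one as soon as $\Lambda/\sqrt L\to\infty$. For comparison, take $H=1/2$ and equal $\sigma_\ell$ on the window. By the Cauchy--Schwarz inequality, the squared mean of $\widehat\sigma A_N(s)/\sigma$ is $O(\Lambda/L)$. Hence the break shifts the statistic of \cite{CMV} appreciably only when $\Lambda$ is at least of order $L$.

\paragraph{Local alternative.} Assume (C), and let Assumption \ref{as:trend} hold with $\alpha=-1/2$ and $\varphi=c\varphi_0$. In the bound \eqref{eq:pbound} below, the argument of $\theta_\ell$ then has mean $O(c^{-2})$, uniformly for large $N$. The lower limit of the power therefore tends to one as $|c|\to\infty$, without Gaussianity.

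\appendix

\section{On the Studentized Contrasts}\label{app:ratio}

The statistic $G$ contains one estimated variance for each multipole, and the number of multipoles is not limited in terms of $N$. The next lemma controls the accumulated effect of these estimates. We write $(a)_q=\Gamma(a+q)/\Gamma(a)$.

\begin{Lem}\label{lem:ratio}
Let $\xi_0,\dots,\xi_{n-1}$ be random vectors in $\R^d$ whose $d$ coordinate sequences are independent copies of a centered stationary Gaussian sequence. Let $\Pi$ be an orthogonal projection of rank $r$, and put $S=\sum_u\|\xi_u\|^2$ and $X=nd\,\|\Pi\xi_0\|^2/S$. Then, for all $s>0$,
\[
\E\exp\Big(\frac{sX}{2(1+s)}\Big)\le(1+s)^{r/2}\Big(1+\frac{rs}d\Big).
\]
\end{Lem}

The first factor is the value for a $\chi^2_r$ variable. The proof starts from the usual integral formula for moments of ratios of quadratic forms \cite{Mag}. Inequality \eqref{eq:duncan} is a discrete analogue of Duncan's relation between filtering error and information \cite{Dun}.

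\begin{proof}
Let $\Sigma$ be the $n\times n$ Toeplitz covariance of one coordinate sequence. The cases $r=0$ and $\Sigma=0$ are trivial. Since $X$ is bounded, we may replace $\Sigma$ by $\Sigma+\eps\Id$ and let $\eps\to0$; so assume that $\Sigma$ is invertible.

For $t>0$ put $\Delta(t)=\det(\Id+t\Sigma)$ and $v(t)=[\Sigma(\Id+t\Sigma)^{-1}]_{00}$. We have $\E e^{-tS/2}=\Delta^{-d/2}$. Under the law tilted by $e^{-tS/2}$, the vector $\xi_0$ is $\mathcal N(0,v(t)\Id)$. For an integer $q\ge1$, the identity $\Gamma(q)(S/2)^{-q}=\int_0^\infty t^{q-1}e^{-tS/2}dt$ therefore gives
\begin{equation}\label{eq:moment}
\E\Big(\frac{X}{nd}\Big)^q=\frac{(r/2)_q}{\Gamma(q)}\int_0^\infty\big(tv(t)\big)^q\Delta(t)^{-d/2}\,\frac{dt}t .
\end{equation}
We change variable to $\zeta=1-\Delta(t)^{-1/n}$, which increases from $0$ to $1$.

Let $\Delta_i$ be the determinant of a principal block of $\Id+t\Sigma$ with $i$ consecutive indices, and $\Delta_0=1$. For a stationary sequence with this covariance, $\Delta_i/\Delta_{i-1}$ is the error variance in predicting one term from the next $i-1$. It is thus nonincreasing in $i$, and $\Delta_n/\Delta_{n-1}\le\Delta^{1/n}$. Hence
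\begin{equation}\label{eq:duncan}
tv(t)=1-[(\Id+t\Sigma)^{-1}]_{00}=1-\frac{\Delta_{n-1}}{\Delta_n}\le\zeta .
\end{equation}
If $\omega_1,\dots,\omega_n$ are the eigenvalues of $\Sigma$, then
\[
\frac{nt\,\zeta'(t)}{1-\zeta}=\sum_i\Big(1-\frac1{1+t\omega_i}\Big)\ge1-\prod_i\frac1{1+t\omega_i}=1-(1-\zeta)^n\ge\frac{n\zeta}{1+(n-1)\zeta}.
\]
The last step is Bernoulli's inequality $(1-\zeta)^{-n}\ge1+n\zeta/(1-\zeta)$. It follows that
\[
\frac{dt}t\le\frac{1+(n-1)\zeta}{\zeta(1-\zeta)}\,d\zeta .
\]
Substituting this and \eqref{eq:duncan} in \eqref{eq:moment}, we obtain
\begin{align*}
\E\Big(\frac X{nd}\Big)^q&\le\frac{(r/2)_q}{\Gamma(q)}\int_0^1\zeta^{q-1}(1-\zeta)^{nd/2-1}\big(1+(n-1)\zeta\big)\,d\zeta\\
&=\frac{(r/2)_q}{(nd/2)_q}\Big(1+\frac{(n-1)q}{nd/2+q}\Big).
\end{align*}
Thus $\E(X/2)^q\le(r/2)_q(1+2q/d)$, which also holds for $q=0$. Multiply by $(s/(1+s))^q/q!$ and sum over $q\ge0$.
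\end{proof}

\begin{Lem}\label{lem:alarm}
Let $Z$ be Gaussian, let $(i,j)$ be admissible, and suppose that $\mu_\ell$, $\ell\in I$, is constant on $\{\tau+1,\dots,\tau+nph\}$. Then the probability of an alarm at $\tau$ is at most $\exp(-y+Cy^{2/3}\log y)$, where $C$ is an absolute constant.
\end{Lem}

\begin{proof}
Note that $y\ge2$. Put $\rho=\rho(D,y)$ and $s=\rho/D$. Independence across multipoles, Markov's inequality, Lemma \ref{lem:ratio} and \eqref{eq:rho} give
\[
\Prob(G(\tau)\ge\rho)\le e^{-\rho/2}(1+s)^{D/2}\prod_{\ell\in I}\Big(1+\frac{r_\ell s}{d_\ell}\Big)=e^{-y}\prod_{\ell\in I}\Big(1+\frac{r_\ell s}{d_\ell}\Big).
\]
By separating the multipoles with $d_\ell\le\sqrt D$ from the others, we see that
\begin{equation}\label{eq:bias}
\sum_{\ell\in I}r_\ell/d_\ell\le2\sqrt D .
\end{equation}
If $D\ge y^{2/3}$, the logarithm of the product is at most $2\rho/\sqrt D=O(y^{2/3})$, by \eqref{eq:rhob}. If $D<y^{2/3}$, it is at most $D\log(1+\rho)=O(y^{2/3}\log y)$. Finally, Lemma \ref{lem:ratio} with $r=d$ and $s=1$ gives
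\[
\Prob(M(\tau)\ge8y)\le\sum_{\ell\ge0}2\big(\sqrt2\,e^{-2y}\big)^{d_\ell}\le e^{-y}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:null}}\label{app:null}

None of the statistics changes when a function constant in time is added to the data. We may therefore take $T=Z$, defined at all integer times.

\subsection{The finite-sample level}

\paragraph{Rotations.} Let $R$ be any real statistic, and put $P(Z)=\nu\{g:R(gZ)\ge R(Z)\}$. By invariance of $\nu$,
\[
P(g'Z)=\nu\{g:R(gZ)\ge R(g'Z)\}.
\]
For fixed $Z$ and $g'\sim\nu$, this is the upper tail function of the variable $R(g'Z)$ evaluated at that variable. Hence $\nu\{g':P(g'Z)\le u\}\le u$ for $u\in[0,1]$. Taking expectations and using isotropy, we get $\Prob(P(Z)\le u)\le u$.

This applies to $P^A$. It applies also to each $P_J$, because $\widehat v_\ell$ is rotation invariant. The thresholds of the rotation rule sum to at most $\gamma/4$, which therefore bounds its rejection probability.

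\paragraph{Shifts.} Fix an admissible pair. Let $E_u$ be the event that there is an alarm at $ub$ and none at $(u+1)b,\dots,(u+K-1)b$. The events $E_0,\dots,E_{K-1}$ are pairwise disjoint, and by stationarity they have the same probability. Thus $\Prob(E_0)\le1/K\le\gamma\pi_i\pi_j/4$. Summing over $(i,j)$, the shift rule rejects with probability at most $\gamma/4$.

The time-reversed field is again isotropic and stationary. Adding the four contributions proves (I).

\subsection{Comparison with the asymptotic test}

Under (C), the processes $N^{-1/2}U_\ell([N\cdot])$ converge jointly to $\sigma_\ell W_\ell$, where all the coordinates of the $W_\ell$ are independent Brownian bridges. The argument is that of \cite[Appendix B]{CMV}: the covariances converge, the cumulants of order $q\ge3$ are $O(N^{1-q/2})$, and the bound $\E(\sum_{t\le n}a_{\ell m}(t))^4\le Cn^2$ gives tightness.

Let $A_N^g$ be $A_N$ with $gU_\ell$ in place of $U_\ell$. Then $(A_N^g,A_N^{g'})$ converges to a pair of Brownian bridges with correlation
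\[
\varrho(g,g')=\sigma^{-2}\sum_{\ell\in I}\sigma_\ell^2\,\langle g^{-1}\one,g'^{-1}\one\rangle_{\R^{d_\ell}},
\]
and $\iint\varrho^2\,d\nu\,d\nu=\varsigma$ by Schur's relations. Put
\[
F(u)=\Prob(\sup|W|\ge u),\qquad\widehat F(u)=\nu\{g:\sup|A_N^g|\ge u\}.
\]
The indicator of $\{\sup|W|\ge u\}$ is an even functional, so its chaos expansion has only even orders. The covariance of the two limiting indicators is therefore at most $\varrho^2/4$. By dominated convergence,
\begin{equation}\label{eq:Fhat}
\limsup_N\E\big(\widehat F(u)-F(u)\big)^2\le\varsigma/4 .
\end{equation}

With $S=\sup|A_N|$, the two tests compare $\widehat F(S)$ and $F(S)$ with $\gamma$, and $F(S)$ is asymptotically uniform. Suppose that they disagree and that $|F(S)-\gamma|>\eps$. By monotonicity, $|\widehat F(u)-F(u)|\ge\eps$ at a point $u$ where $F(u)=\gamma\pm\eps$. By \eqref{eq:Fhat}, the upper limit of the probability of disagreement is at most $2\eps+\varsigma/(2\eps^2)$. Take $\eps=\varsigma^{1/3}$.\qed

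\section{Proof of Theorem \ref{thm:trend}}\label{app:trend}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Let $V_\ell\ne\R^{d_\ell}$ and $\|u\|=1$. The function $g\mapsto\|\Pi_\ell^\perp gu\|^2$ is real analytic on the connected group $SO(3)$, and has mean $1-r_\ell/d_\ell>0$ by \eqref{eq:schur}. Its zero set is therefore $\nu$-null. If $u_n\to u$ and $\eps_n\to0$, then
\[
\nu\{\|\Pi_\ell^\perp gu_n\|^2\le\eps_n\}\le\nu\{\|\Pi_\ell^\perp gu\|\le\sqrt{\eps_n}+\|u_n-u\|\}\to0 .
\]
Compactness of the unit sphere gives the first claim. For thinness it now suffices to show that $\theta_\ell(1/16)\to0$ as $\ell\to\infty$.

In case (a), Markov's inequality for $\|\Pi_\ell gu\|^2$ gives $\theta_\ell(1/16)\le16r_\ell/(15d_\ell)\to0$.

In case (b), let $\iota$ be the reflection in the equator, and let $E=\{g:\|\Pi_\ell^\perp gu\|\le1/4\}$. Since $\iota$ fixes $V_\ell$ pointwise, $\|g^{-1}\iota gu-u\|\le1/2$ for $g\in E$. For $g,g'\in E$, the rotation $w=(g^{-1}\iota g)(g'^{-1}\iota g')$ thus satisfies $\|wu-u\|\le1$, that is, $\langle wu,u\rangle\ge1/2$. By \eqref{eq:schur}, the rotations with this property have Haar measure at most $4/d_\ell$.

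Under $\nu\otimes\nu$, $w$ is the product of the reflections in two independent uniform planes. Its law is invariant under conjugation and its angle has a density, so this law is absolutely continuous with respect to $\nu$. It does not depend on $\ell$. Hence $\nu(E)^2\to0$ as $\ell\to\infty$, uniformly in $u$.
\end{proof}

We turn to the theorem. Write $U_\ell=m+z$, where $m=\E U_\ell$ has its columns in $V_\ell$. Since rotations preserve the norm,
\[
P_{\{\ell\}}=\nu\{\|\Pi_\ell^\perp gU_\ell\|\le\|\Pi_\ell^\perp U_\ell\|\}\le\nu\{\|\Pi_\ell^\perp gm\|\le2\|z\|\}.
\]
If $u\in V_\ell$ is a leading left singular vector of $m$, then $\|\Pi_\ell^\perp gm\|^2\ge d_\ell^{-1}\|m\|^2\|\Pi_\ell^\perp gu\|^2$. Therefore
\begin{equation}\label{eq:pbound}
P_{\{\ell\}}\le\theta_\ell\big(4d_\ell\|z\|^2/\|m\|^2\big).
\end{equation}
By convergence of Riemann sums,
\[
N^{-3-2\alpha}\|m\|^2\to\int_0^1\Big\|\int_0^s\varphi-s\int_0^1\varphi\Big\|^2ds>0,
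\]
whereas \eqref{eq:noise} and $\alpha>-1$ give $\E\|z\|^2=o(N^{3+2\alpha})$. By Lemma \ref{lem:thin}, $P_{\{\ell\}}\to0$ in probability. Its threshold is at least $\gamma/(8(\ell+1)(\ell+2))$, so the test rejects with probability tending to one.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

For (I), time reversal allows us to assume that $k=\kappa\le N/2$. It is enough to show that every subsequence has a further subsequence along which the power tends to one, so we pass to subsequences freely. In particular, we assume that $k/N$ converges. A positive limit is handled by the rotation rule, and a zero limit by the shift rule. In both cases \eqref{eq:rhob} gives
\begin{equation}\label{eq:large}
\sqrt{D+\Lambda}=o(\Lambda).
\end{equation}
We shall use the bound $\E Q^4\le C(\E Q^2)^2$ for polynomials $Q$ of degree at most two in Gaussian variables \cite[Chapter 5]{Jan}. Constants do not depend on $\ell$ or $N$.

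\subsection{Breaks in the interior of the sample}

Suppose that $\lim k/N>0$, so that the search space is thin. The estimator $\widehat v_\ell$ uses only times after $k$. It is therefore a multiple of a $\chi^2_{d_\ell}$ variable, and by Assumption \ref{as:gauss} its mean is $(4-4^H+o(1))\sigma_\ell^2[N/4]^{2H}$. Put
\[
w_\ell=\frac{\sigma_\ell^2N^{2H}}{\widehat v_\ell},\qquad\frac{U_\ell}{\sigma_\ell N^{H+1/2}}=m_\ell+z_\ell,
\]
with $m_\ell$ deterministic and $z_\ell$ centered. Then $\E w_\ell^{-1}\le C$ for all $\ell$, $\E w_\ell^4\le C$ for $\ell\ge4$, and $w_\ell=O_\Prob(1)$ for $\ell\le3$.

The columns of $\E U_\ell$ are $-\delta_\ell\min(t,k)(1-\max(t,k)/N)$. Hence the columns of $m_\ell$ are multiples of $\delta_\ell$, and $\lambda_\ell:=\|m_\ell\|^2$ satisfies $\sum_\ell\lambda_\ell\asymp\Lambda$. The rows of $z_\ell$ are independent and identically distributed Gaussian vectors, with expected squared norm at most $C$. Here we use that every partial sum of length at most $N$ has variance at most $C\sigma_\ell^2N^{2H}$; for short sums this follows by writing them as differences of two longer ones.

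Let $g\sim\nu$ be independent of the data, and put $Q_\ell=\Pi_\ell-g^{-1}\Pi_\ell g$. This matrix has trace zero, operator norm at most one, and $\|Q_\ell\|^2\le2r_\ell$. Since $\Pi_\ell m_\ell=m_\ell$,
\begin{equation}\label{eq:diff}
\frac{R_I(\Id)-R_I(g)}N=\sum_{\ell\in I}w_\ell\|\Pi_\ell^\perp gm_\ell\|^2+\sum_{\ell\in I}w_\ell\big(2\langle Q_\ell m_\ell,z_\ell\rangle+\langle Q_\ell z_\ell,z_\ell\rangle\big).
\end{equation}

\paragraph{The noise term.} Condition on $g$. The bracket in the second sum is a centered Gaussian polynomial of degree two, with variance at most $C(\lambda_\ell+r_\ell)$. The pair $(Oz_\ell,w_\ell)$ has the same law for every orthogonal matrix $O$. Averaging over $O$ shows that the terms with $\ell\ge4$ have mean zero. They are independent, and by the Cauchy--Schwarz inequality their variances are at most $C(\lambda_\ell+r_\ell)$. The terms with $\ell\le3$ are $O_\Prob(\sqrt{\lambda_\ell+r_\ell})$. By \eqref{eq:large}, the second sum is $o_\Prob(\Lambda)$.

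\paragraph{The signal term.} Write the first sum as $\sum_\ell\lambda_\ell\eta_\ell$, omitting the terms with $\lambda_\ell=0$. Then $\eta_\ell=w_\ell\|\Pi_\ell^\perp g\delta_\ell\|^2/\|\delta_\ell\|^2$, and for $c>0$,
\[
\Prob(\eta_\ell\le c^2)\le Cc+\theta(c).
\]
Apply Markov's inequality to $\sum_\ell\lambda_\ell\one_{\{\eta_\ell\le c^2\}}$. It shows that the first sum is at least $\frac12c^2\sum_\ell\lambda_\ell$, with probability at least $1-2(Cc+\theta(c))$.

Letting $N\to\infty$ and then $c\to0$, we find that \eqref{eq:diff} is positive with probability tending to one. Thus $\E P_I=\Prob(R_I(g)\ge R_I(\Id))\to0$, and the rotation rule rejects with probability tending to one.

\subsection{Efficient contrasts for fractional noise}

Put $a_H=(\Gamma(2H+1)\sin\pi H)^{1/2}$. For $t,u>0$ define elements of $L^2(0,\infty)$ by
\[
f_t(s)=\frac{a_H}{\Gamma(H+\frac12)}\Big(s^{H-1/2}-(s-t)_+^{H-1/2}\Big),\qquad
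e_u(s)=\frac{(u-s)_+^{1/2-H}}{a_H\,\Gamma(\frac32-H)},
\]
where $v_+^a=v^a\one_{\{v>0\}}$. If $B$ is a Brownian motion, then $B_H(t)=\int_0^\infty f_t\,dB$ is a standard fractional Brownian motion. This is the Mandelbrot--Van Ness representation with time reversed; see \cite{MVN}, and \cite[Section 1.3]{Mis} for the constant. The Beta integral gives
\begin{equation}\label{eq:fe}
\langle f_t,e_u\rangle=\min(t,u),\qquad\|e_u\|^2=c_Hu^{2-2H}.
\end{equation}
For $\psi\in\Z^p$, put $v_H(\psi)=\Var\sum_i\psi_i(B_H(i)-B_H(i-1))$, and set $\psi_i=0$ for $i>p$.

\begin{Lem}\label{lem:template}
For $u>0$ and $\eta\in(0,1)$ there are an integer $j_0\ge0$ and a nonzero $\psi\in\Z^p$ with zero sum such that $u'=2^{j_0}u$ satisfies $u'<p$ and
\[
\Big(\int_0^{u'}\psi_{\lceil s\rceil}\,ds\Big)^2\ge(1-\eta)\,c_H\,(u')^{2-2H}\,v_H(\psi).
\]
\end{Lem}

\begin{proof}
By the Beurling--Lax theorem \cite{Lax}, the right translates of a function span $L^2(0,\infty)$ if its Laplace transform is outer in the right half-plane. The transform of $f_1$ is $a_Hz^{-H-1/2}(1-e^{-z})$. It is outer, being a product of real powers of functions with positive real part. The translates of $f_1$ are $f_{t+1}-f_t$, and $t\mapsto f_t$ is continuous. So there is a finite combination $f=\sum_ic_if_{t_i}$, with rational $c_i$ and dyadic $t_i$, as close to $e_u$ as we wish.

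Since $\|f_t/t\|=t^{H-1}\to0$, we may subtract $(\sum_ic_it_i)f_t/t$ for a large integer $t$, and thereby assume that $\sum_ic_it_i=0$. The step function $\phi=\sum_ic_i\one_{(0,t_i]}$ then has zero integral. By \eqref{eq:fe}, for a close enough approximation,
\[
\frac{(\int_0^u\phi)^2}{u^{2-2H}\Var\int\phi\,dB_H}=\frac{\langle f,e_u\rangle^2}{u^{2-2H}\|f\|^2}\ge(1-\eta)c_H .
\]
The left side is unchanged when $\phi$ is multiplied by an integer, and, by self-similarity, when time and $u$ are dilated by $2^{j_0}$. These two operations produce $\psi$. Finally, $u'<p$ because the integral up to $u'$ is not zero.
\end{proof}

\subsection{Breaks near the ends of the sample}

Suppose now that $k/N\to0$. Fix $\eta>0$ with $(1-2\eta)(1+\eps)>1$.

\paragraph{Choice of the pair.} Assume first that $k\to\infty$. Choose the integer $j'$ so that $2^{j'+1}k/N\in[1,2)$, and assume that this number converges to $u$. Take $j_0$, $u'$ and $\psi=\psi^{(i)}$ from Lemma \ref{lem:template}, and put $j=j'+j_0$. In the notation of Definition \ref{def:shift},
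\[
k/h\to u'<p,\qquad n\asymp2^j\asymp N/k\to\infty,\qquad K\asymp j\log^2j .
\]
For large $N$ the pair is admissible, $ph>k$ and $b\ge k$. Moreover $y\sim\log j\le y_N+O(1)$, so by concavity
\begin{equation}\label{eq:thr}
\rho(D,y)\le(1+o(1))\,\rho(D,y_N).
\end{equation}

The covariances of sums over blocks of length $h$ are fixed linear combinations of variances of partial sums. By Assumption \ref{as:gauss}, after division by $\sigma_\ell^2h^{2H}$ they converge, uniformly in $\ell$, to those of fractional Gaussian noise. In particular each coordinate of $\xi_\ell(\tau)$ has variance $\sigma_\ell^2h^{2H}(v_H(\psi)+o(1))$. The alarms do not depend on the scale of each multipole, so we normalize this variance to one. Before normalization, $\E\xi_\ell(0)=-h\delta_\ell\int_0^{k/h}\psi_{\lceil s\rceil}ds$. After it, the numbers $\lambda_\ell=\|\E\xi_\ell(0)\|^2$ therefore satisfy, for large $N$,
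\begin{equation}\label{eq:eff}
\Lambda':=\sum_{\ell\in I}\lambda_\ell\ge(1-2\eta)\Lambda .
\end{equation}
The vectors $\xi_\ell(tph)$, $t\ge1$, are centered.

Let $\varrho_\ell(t)$ be the correlation between corresponding coordinates of $\xi_\ell(0)$ and $\xi_\ell(tph)$, and put $\chi_\ell(n)=n^{-2}\sum_{t,t'=0}^{n-1}\varrho_\ell(t-t')^2$. We claim that
\begin{equation}\label{eq:erg}
\max_{\ell\in I}\chi_\ell(n)\to0 .
\end{equation}
Indeed, $2\chi_\ell(n)$ is the variance of an average of $n$ squared standard Gaussian variables. Splitting this average into groups of $n_0$ terms, Minkowski's inequality gives $\chi_\ell(n)^{1/2}\le\chi_\ell(n_0)^{1/2}+n_0/n$. For fixed $t$, $\varrho_\ell(t)$ converges uniformly in $\ell$ to the correlation of a finite moving average of fractional Gaussian noise, and this limit tends to zero as $t\to\infty$. Letting $N\to\infty$ and then $n_0\to\infty$ proves \eqref{eq:erg}.

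If $Z$ is independent over time and $k$ stays bounded, we may take $k$ constant. Choose $j=[\log_2N]-1$, so that $h=1$. Take $\psi_t=p-k$ for $t\le k$ and $\psi_t=-k$ for $k<t\le p$. Then $\Lambda'=(1-k/p)\Lambda$ and $\chi_\ell(n)=1/n$. For a large fixed $p$, all the properties above again hold.

\paragraph{No alarm at the shifted times.} Since $b\ge k$, Lemma \ref{lem:alarm} applies at $\tau=b,\dots,(K-1)b$. The probability of an alarm at one of these times is at most
\[
\exp\big(-(\log K)^{3/4}+Cy^{2/3}\log y\big)\to0 .
\]

\paragraph{An alarm at time zero.} Suppose first that $\lambda_\ell>\sqrt n\,d_\ell$ for some $\ell=\ell_N\in I$. With probability tending to one, $\|\xi_\ell(0)\|^2\ge\lambda_\ell/4$. The other $n-1$ squared norms in $\widehat s_\ell^{\,2}(0)$ have total mean less than $nd_\ell$. Hence $1/M(0)=O_\Prob(n^{-1/2})$. As $y=o(\sqrt n)$, there is an alarm with probability tending to one.

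We may therefore assume that $\lambda_\ell\le\sqrt n\,d_\ell$ for all $\ell\in I$. Drop the index $\ell$, and put
\[
X=\|\Pi\xi(0)\|^2,\qquad Y=\widehat s^{\,2}(0),\qquad c=\E Y=1+\frac{\lambda}{nd}\le1+n^{-1/2}.
\]
By convexity of the reciprocal,
\[
\frac XY\ge\Xi:=\frac Xc-\frac{X(Y-c)}{c^2}.
\]
Since $\E\xi(0)$ lies in the range of $\Pi$, we have $\E X=r+\lambda$, $\Var X=2r+4\lambda$, and
\[
0\le\Cov(X,Y)=\frac{2r\sum_{t=0}^{n-1}\varrho(t)^2+4\lambda}{nd}\le\frac{2r}d+\frac{4\lambda}n,\qquad
\Var Y=\frac{2\chi(n)}d+\frac{4\lambda}{n^2d^2}=\frac{o(1)}d .
\]
The $o(1)$ is uniform in $\ell$ by \eqref{eq:erg}. Also $(r+\lambda)/c-r=\lambda(1-r/(nd))/c\ge(1-n^{-1/2})\lambda$. Consequently
\[
\E\Xi-r\ge(1-5n^{-1/2})\lambda-2r/d .
\]
Using $r\le d$, we also have
\[
\Var\Xi\le2\Var X+C\,\E X^2\,\Var Y\le C(r+\lambda)+o(1)\lambda^2 .
\]
Sum over the independent multipoles. By \eqref{eq:bias}, \eqref{eq:large} and Chebyshev's inequality,
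\[
G(0)\ge(1-o_\Prob(1))\Lambda' .
\]
In view of \eqref{eq:thr}, \eqref{eq:eff} and the choice of $\eta$, we get $\Prob(G(0)\ge\rho(D,y))\to1$. The shift rule thus rejects with probability tending to one, which completes the proof of (I).

\subsection{The lower bound}

Put $y=\log\log N$ and $\rho=\rho(D,y)$. We use the means $\mu_\ell(t)=-\delta_\ell\one_{\{t\le k\}}$ for $\ell\in I$, and zero means elsewhere. The coordinates outside the window, or orthogonal to the $V_\ell$, are independent of the others and have the same law under all these hypotheses. They can be discarded if we allow randomized tests.

\paragraph{Reduction to independent blocks.} Choose orthonormal bases of the $V_\ell$ and divide the coordinates by $\sigma_\ell$. Let $\bar e_k=e_k/\|e_k\|$. By \eqref{eq:fe}, the partial sums of the resulting $D$ series have the law of $(\int f_t\,dY)_{t\le N}$, where
\[
dY(s)=\vartheta\,\bar e_k(s)\,ds+dB(s),\qquad\|\vartheta\|^2=\Lambda,
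\]
and $B$ is a Brownian motion in $\R^D$. Every $\vartheta\in\R^D$ arises from some choice of the $\delta_\ell$. It suffices to consider tests based on $Y$.

Let $k_1<\dots<k_n$ be the powers of $\lceil\log N\rceil$ between $N^{1/4}$ and $N^{1/2}$, so that $\log n\sim y$. We have $\bar e_k(s)=k^{-1/2}\bar e_1(s/k)$, and $\bar e_1$ is integrable and bounded on $(0,1/2]$. Thus $|\langle\bar e_k,\bar e_{k'}\rangle|\le C\sqrt{k/k'}$ for $k'\ge2k$. The Gram matrix $\Sigma$ of the $\bar e_{k_i}$ therefore has operator norm $c=1+o(1)$.

The $n\times D$ matrix with rows $\int\bar e_{k_i}dY$ is sufficient for these hypotheses. When $k=k_i$, it has the law of $c^{-1/2}\Sigma X+X'$. Here $X$ has independent rows
\[
X_{i'}\sim\mathcal N\big(\sqrt c\,\vartheta\,\one_{\{i'=i\}},\Id\big),
\]
and $X'$ is independent of $X$, with independent $\mathcal N(0,\Sigma-\Sigma^2/c)$ columns. Since the law of $X'$ does not depend on the hypothesis, it suffices to consider tests based on $X$.

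\paragraph{The mixture.} Choose $i$ uniformly, and $\sqrt c\,\vartheta$ from one of the priors below. The likelihood ratio of the mixture to the null is $n^{-1}\sum_i\mathcal L(X_i)$, where $\mathcal L$ is the likelihood ratio of a single shifted row. By passing to subsequences, we need only treat two cases.

If $D$ is bounded, take a point mass with $c\|\vartheta\|^2=(1-\eps/2)\rho$. Since $\rho\sim2y$, a shifted row satisfies $\log\mathcal L=(1-\eps/2)y+o_\Prob(y)$.

If $D\to\infty$, take $\sqrt c\,\vartheta\sim\mathcal N(0,s\,\Id)$ with $sD=(1-\eps/2)\rho$. A shifted row is then $\mathcal N(0,(1+s)\Id)$, and
\[
\log\mathcal L=\frac D2\big(s-\log(1+s)\big)+O_\Prob(s\sqrt D)\le(1-\eps/2)y+o_\Prob(y).
\]
Here we used convexity in \eqref{eq:rho}, and $s\sqrt D\le2\sqrt y+2y/\sqrt D=o(y)$.

In both cases the prior probability of $\{\Lambda\ge(1-\eps)\rho\}$ tends to one. Put $\mathcal L'=\mathcal L\,\one_{\{\log\mathcal L\le(1-\eps/4)y\}}$. The estimates above show that, under the null, $\E\mathcal L'\to1$ and
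\[
\Var\Big(\frac1n\sum_i\mathcal L'(X_i)\Big)\le\frac{e^{(1-\eps/4)y}}n\to0 .
\]
Hence $n^{-1}\sum_i\mathcal L(X_i)\to1$ in $L^1$, and the power averaged over the prior is at most $\gamma+o(1)$. This proves (II).\qed

\section{Proof of Theorem \ref{thm:imp}}\label{app:imp}

Let $w$ be the periodic sequence which alternates between $N-1$ values $1/2$ and $N-1$ values $-1/2$. Let $\tau$ be uniform over one period, and let $g\sim\nu$ be independent of $\tau$. The field $Y_0(x,t)=w(t+\tau)\delta(gx)$ is centered, isotropic and stationary. On $\{1,\dots,N\}$ it has exactly one jump, and its law there is that of \eqref{eq:randomjump} with uniform sign, rotation and date.

Fix $\eta\in(0,1)$, and mark each integer time independently with probability $\eta$. Define $Y$ by following a new independent copy of $Y_0$ from each marked time until the next. This field is again centered, isotropic and stationary, and its harmonic coefficients are bounded.

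Suppose that a finite set of times is split by a gap of length $n$. Given that the gap contains a mark, the values of $Y$ on the two sides are independent and have their unconditional laws. Mixed moments therefore factorize up to $O((1-\eta)^n)$, and the joint cumulant is $O((1-\eta)^n)$. Applying this to the largest gap shows that the cumulants of every order are summable.

Take $Y$ independent of $Z$. Cumulants and long-run variances add, so $Z+Y$ satisfies $H_0$ and (C), and the test rejects it with probability at most $\gamma$. With probability $(1-\eta)^{N-1}$ there is no mark in $\{2,\dots,N\}$. Given this event, the rejection probability is the average power in the statement. That average is thus at most $\gamma(1-\eta)^{1-N}$, and we let $\eta\to0$.\qed

\end{document}
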